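# Undersampling and the truncated ℓ²-norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $n$-dimensional Gaussian location model, the minimax risk over a truncated $\ell^2$-ball of standardized radius $\eta$ is asymptotic to $2\eta\log(1/\eta)$, as it is over an $\ell^0$-ball. We determine how far this result extends to regression with a fixed $m\times n$ design, assuming that $\eta\to0$, $n\eta\to\infty$ and $\limsup m/n<1$. We prove a lower bound for every design and every truncation level, which depends on the design only through its singular values. The bound is attained, constant included, under a restricted isometry condition. If $n\eta\log(1/\eta)=o(m)$ and truncation is at the noise level, the best design with squared Frobenius norm at most $n$ has minimax risk asymptotic to $\eta\{2\log(1/\eta)+n/m\}$. Under the same sparsity condition, random tight frames are optimal at every truncation level, whereas Gaussian designs can lose a constant factor. For these frames, one thresholding estimator adapts to both the radius and the truncation level.

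## 1 INTRODUCTION

The truncated $\ell^2$-norm at level $\tau>0$,
$$\|\theta\|_{t,\tau^2}=\Big\{\sum_{j=1}^n(\theta_j^2\wedge\tau^2)\Big\}^{1/2},$$
counts the large coordinates of a vector and measures the energy of the small ones. Its balls are much larger than $\ell^0$-balls. Even so, Dicker (2014) showed that the two have the same asymptotic minimax risk in the Gaussian location model, when $\tau$ is the noise level. He also constructed adaptive thresholding estimators, and proposed extending the theory to regression.

For $\ell^0$-balls, the extension is known to work well. The risk $2\eta\log(1/\eta)$ can be attained with Gaussian designs once the number of observations $m$ is much larger than $n\eta\log(1/\eta)$ (Su and Candès, 2016; Guo et al., 2024). Truncated balls present a further difficulty. When $m<n$, many small coordinates can act together to cancel part of a large one, and the noise can then hide what remains.

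We compute the exact cost of this interaction in the sparse limit. There are three main contributions: (i) a minimax lower bound for every undersampled design, expressed through the spectrum of $X^\top X$; (ii) a thresholding estimator that attains the bound under a restricted isometry condition; and (iii) the optimal designs, and the optimal constants in oracle inequalities, when $n\eta\log(1/\eta)=o(m)$.

In this regime, with $\tau=1$, the location model formula survives undersampling if and only if $m\gg n/\log(1/\eta)$. Thus a fixed design can save less than a logarithmic factor in the number of observations before the risk increases.

### 1.1 Overview of the paper

Section 2 introduces the model and the spectral quantity that governs the risk. Section 3 contains the minimax results, and Section 4 describes the estimator. Section 5 treats optimal designs and two examples. Limitations are discussed in Section 6. All proofs are in the Supplementary Material that follows the references.

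## 2 PRELIMINARIES

### 2.1 Notation and Definitions

We observe
$$y=X\theta+z,\qquad z\sim N(0,I_m),$$
where $X\ne0$ is a known $m\times n$ matrix. Write $G=X^\top X$ and $\gamma=n/m$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Define the truncated ball and its minimax risk by
$$\Theta(\eta,\tau)=\{\theta:\ \|\theta\|^2_{t,\tau^2}\le n\eta\tau^2\},\qquad r(X;\eta,\tau)=\inf_{\hat\theta}\sup_{\theta\in\Theta(\eta,\tau)}\frac1nE_\theta\|\hat\theta-\theta\|^2 .$$
The ball in Dicker (2014) is $\Theta(\eta,1)$. Put
$$\lambda=\{2\log(1/\eta)\}^{1/2}.$$
Let $\sigma_s(\theta)$ be the Euclidean distance from $\theta$ to the set of vectors with at most $s$ nonzero coordinates. We call $X$ a *tight frame* if $XX^\top=\gamma I_m$.

All limits are taken as $n\to\infty$, and $m,X,\eta,\tau$ may depend on $n$. We write $u\sim v$ if $u/v\to1$, and $u\gtrsim v$ if $\liminf u/v\ge1$.

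### 2.2 A Spectral Quantity

For $a>0$, define the ridge regression matrix and its normalized trace,
$$H=H(a)=G(G+aI)^{-1},\qquad h=h(a)=n^{-1}\operatorname{tr}H.$$
The value of $a$ relevant to $\Theta(\eta,\tau)$ is the solution $a_*>0$ of
$$\frac1n\operatorname{tr}(G+aI)^{-1}=\frac{1-h(a)}a=\frac{\tau^2}{\lambda^2}.\tag{1}$$
There is at most one solution, because the left side is strictly decreasing. Set
$$L=L(X;\eta,\tau)=\frac{\tau^2}{h(a_*)}.\tag{2}$$
Equivalently, $L=\lambda^2/\mathcal R(-\tau^2/\lambda^2)$, where $\mathcal R$ is the R-transform of the empirical spectral distribution of $G$.

Our basic assumption is
$$\eta\to0,\qquad n\eta\to\infty,\qquad a_*\text{ exists},\qquad\limsup h(a_*)<1.\tag{A}$$
The last two conditions hold for every design and every $\tau$ if $\limsup m/n<1$, since $G$ is then singular and $h\le m/n$. They also hold for $X=I_n$ and $\tau=1$, where $a_*=\lambda^2-1$ and $L=\lambda^2$.

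## 3 MINIMAX RISK OVER TRUNCATED BALLS

The first result requires no incoherence or normalization of the design.

**Theorem 1.** *Under (A), $r(X;\eta,\tau)\gtrsim\eta L$.*

The closest earlier lower bounds treat noise and undersampling separately. Candès and Davenport (2013) proved a bound of order $\eta\lambda^2n/\|X\|_F^2$ over $\ell^0$-balls, for every design. Cohen et al. (2009) showed that a noiseless guarantee $\|\hat\theta-\theta\|\le C\sigma_1(\theta)$, valid for all $\theta$, forces $C^2\ge n/m$. For $\ell^p$-balls with $p\le1$, Raskutti et al. (2011) took the maximum of an entropy term and a null space term. Taking such a maximum does not give the correct constant here.

The prior used for Theorem 1 is a random signed sum of rescaled columns of $(G+a_*I)^{-1}$. Each column consists of a spike and a remainder that partly cancels the spike's image under $X$. Such vectors are familiar as least favorable directions for one linear functional under a quadratic constraint (Donoho, 1994). We place them in the independent blocks prior described by Johnstone (2013).

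A matching upper bound needs more than spectral information, since a single zero column makes the risk infinite. Writing $D_{TT}$ for a principal submatrix, define
$$\delta_K(a)=\frac1h\max_{D\in\{H,H^2\}}\ \max_{|T|\le3K}\big\|D_{TT}-n^{-1}\operatorname{tr}(D)I\big\|.$$
For a tight frame, $H=G/(\gamma+a)$ and $H^2=\gamma G/(\gamma+a)^2$. In that case $\delta_K(a)$ is the usual restricted isometry constant of order $3K$, for every $a$.

**Theorem 2.** *Assume (A), and suppose that $\delta_K(a_*)\to0$ for some $K$ with $n\eta=o(K)$ and $K=o(n)$. Then*
$$r(X;\eta,\tau)\sim\eta L=\frac{2\eta\log(1/\eta)}{\mathcal R(-\tau^2/\lambda^2)}.$$

Taking $X=I_n$ and $\tau=1$ recovers the minimax risk in Theorem 1 of Dicker (2014), for $n\eta\to\infty$. The next proposition shows that the isometry condition holds for most designs with given singular values, provided that their effective rank is large enough.

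**Proposition 1.** *Let $X=X_0O$, where $X_0\neq0$ is fixed and $O$ is a Haar distributed orthogonal matrix. If $K\log(en/K)=o(\operatorname{tr}H/\|H\|)$, then $\delta_K(a)\to0$ in probability. Moreover, $\operatorname{tr}H/\|H\|\ge\|X\|_F^2/\|X\|^2$ for every $a>0$.*

The R-transform also appears in Bayesian analyses of rotationally invariant designs with independent coefficients (Tulino et al., 2013). There the signal is independent of the design, and the argument of $\mathcal R$ is determined by the mean squared error. In Theorem 2 the supremum over $\theta$ is taken after the design is fixed, and the argument is $-\tau^2/\lambda^2$.

## 4 ADAPTIVE THRESHOLDING

Fix $a>0$ and an integer $K<n$. Let
$$B_a=1/h,\qquad A_a=(B_a-1)/a,\qquad M=B_aH.$$
The rescaled ridge estimator satisfies
$$\tilde y=B_a(G+aI)^{-1}X^\top y=M\theta+\xi,\qquad \xi\sim N(0,\Sigma),\quad\Sigma=B_a^2(H-H^2)/a.$$
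Define $\rho^2=\max_{|T|\le K}\|\Sigma_{TT}\|$ and
$$\lambda_\ell=\{2\log(n/\ell)\}^{1/2},\qquad\omega=\lambda_K^{1/2},\qquad t_\ell=\rho(\lambda_\ell+\omega),\qquad1\le\ell\le K.$$

For $x\in\mathbb R^n$, rank the coordinates by decreasing absolute value, breaking ties by index. Obtain $\Psi(x)$ by soft-thresholding the coordinate of rank $\ell\le K$ at level $t_\ell$ and setting all other coordinates to zero. Starting at $\theta^0=0$, iterate
$$\theta^{i+1}=\Psi(\theta^i+\tilde y-M\theta^i).$$
Let $\hat\theta_a$ be the lexicographically smallest limit point of this sequence. The sequence is bounded for large $n$ under the assumptions below.

**Theorem 3.** *Suppose that $k\ge1$, $k=o(K)$, $K=o(n)$, $\limsup h(a)<1$ and $\delta_K(a)\to0$. Then, uniformly over $\theta\in\mathbb R^n$,*
$$E_\theta\|\hat\theta_a-\theta\|^2\le\{1+o(1)\}\min_{1\le s\le k}\big\{2A_as\log(n/s)+B_a\sigma_s(\theta)^2\big\}.\tag{3}$$

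At $a=a_*$ we have $A_a\lambda^2=B_a\tau^2=L$, and (3) gives the upper bound in Theorem 2.

For a tight frame, $\tilde y=X^\top y$ and $M=\Sigma=G$, so the estimator does not depend on $a$. If also $\limsup m/n<1$, $K=o(n)$ and $\delta_K\to0$, this one estimator is asymptotically minimax for every $\tau$ and every $\eta$ with $1\ll n\eta\ll K$.

The ingredients of the estimator have precedents. Ridge preconditioning for signals with a sparse and a dense part underlies the lava estimator (Chernozhukov et al., 2017). Trace normalization of the linear step is used in orthogonal approximate message passing (Ma and Ping, 2017). Iterative thresholding with an enlarged support was studied by Jain et al. (2014), and Ndaoud (2020) obtained sharp constants for exactly sparse vectors by iterative thresholding. The rank-dependent levels follow Abramovich et al. (2006) and Su and Candès (2016).

## 5 OPTIMAL DESIGNS

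### 5.1 General Results

Let $\mathcal X$ be the set of $m\times n$ matrices with $\|X\|_F^2\le n$. It contains all designs with unit columns. Consider the regime
$$\eta\to0,\qquad n\eta\to\infty,\qquad n\eta\log(1/\eta)=o(m),\qquad\limsup m/n<1.\tag{B}$$

**Corollary 1.** *Under (B), for every sequence $\tau>0$,*
$$\inf_{X\in\mathcal X}r(X;\eta,\tau)\sim\eta L_*,\qquad L_*=\frac{\lambda^2+\gamma\tau^2+\sqrt{(\lambda^2+\gamma\tau^2)^2-4\lambda^2\tau^2}}2.$$
*Haar distributed tight frames attain this value in probability. In particular,*
$$\inf_{X\in\mathcal X}r(X;\eta,1)\sim\eta\Big\{2\log(1/\eta)+\frac nm\Big\}.\tag{4}$$

When $\tau/\lambda\to\infty$, we have $L_*\sim\gamma\tau^2$. The factor $n/m$ in the lower bound of Cohen et al. (2009) is therefore exact in this limit.

In the location model, thresholding gives inequalities like (3) with both constants equal to one. Undersampling forces a trade-off between them.

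**Corollary 2.** *Let $n/m\to\gamma_0\in(1,\infty)$, $k\to\infty$ and $k=o(n)$. Fix $A,B>0$. There are designs in $\mathcal X$ and estimators satisfying (3), with $(A,B)$ in place of $(A_a,B_a)$, if and only if*
$$A>1,\qquad B>\gamma_0,\qquad(A-1)(B-\gamma_0)\ge\gamma_0-1.$$

Thus the classical term $2s\log(n/s)$ cannot be retained with any finite constant on the approximation error.

### 5.2 Examples

#### 5.2.1 Gaussian designs

**Corollary 3.** *Assume (B), and let $X$ have independent $N(0,1/m)$ entries. For every sequence $\tau>0$,*
$$\frac{r(X;\eta,\tau)}{\eta(\lambda^2+\gamma\tau^2)}\to1\quad\text{in probability}.$$

Gaussian designs are therefore optimal when $\tau=1$ or $\gamma\to\infty$, but not in general. At $\tau^2=\lambda^2/\gamma$, their risk exceeds the optimum by the factor $2/(1+\sqrt{1-m/n})$.

#### 5.2.2 Randomized designs

The term $n/m$ in (4) arises because $\theta$ may be aligned with the design. It disappears if the risk is averaged over fresh random column signs. This parallels instance optimality in probability in Cohen et al. (2009).

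**Proposition 2.** *Assume (B). Let $X$ be a tight frame with $\delta_K\to0$, where $n\eta=o(K)$ and $K=o(n)$. Use the design $XD$, where $D$ is an observed diagonal matrix of independent uniform signs. Some estimator has maximal risk over $\Theta(\eta,1)$ at most $\{2+o(1)\}\eta\log(1/\eta)$, with the expectation taken over both $D$ and $z$.*

## 6 CONCLUSIONS

For undersampled fixed designs, the equivalence between truncated $\ell^2$-balls and $\ell^0$-balls is replaced by the spectral formula (2). It is a lower bound for every such design, and it is exact under a restricted isometry condition.

Two questions remain. Our upper bounds do not cover $m$ of order $n\eta\log(1/\eta)$, although Theorem 1 still applies there. Also, for designs other than tight frames, the ridge parameter depends on $\tau/\lambda$, and we have not shown that it can be chosen from the data without loss.

## SUPPLEMENTARY MATERIAL

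Throughout, $Z$ is a standard normal variable and $e_j$ is the $j$th coordinate vector.

### S1 Proof of Theorem 1

If $X$ has a zero column, the minimax risk is infinite, so assume that it has none. Put $a=a_*$ and $k=n\eta$, and fix $\varepsilon\in(0,1/4)$. The positive constants $c,C$ depend only on $\varepsilon$ and on a positive lower bound for $1-h$.

**Step 1: spikes with cancellation.** Let $Q=I-H=a(G+aI)^{-1}$, and write
$$f_j=Qe_j/Q_{jj}=e_j+w_j.$$
The $j$th coordinate of $w_j$ is zero. Since $G+aI=aQ^{-1}$, we have $\|Xf_j\|^2+a\|f_j\|^2=a/Q_{jj}$. Hence
$$\frac{\|Xf_j\|^2}a+\|w_j\|^2=\frac{H_{jj}}{1-H_{jj}}.\tag{5}$$

Call $j$ *good* if $H_{jj}\le(1+\varepsilon)h/(1+\varepsilon h)$. The $H_{jj}$ are nonnegative with average $h$. By Markov's inequality, at least $n\varepsilon(1-h)/(1+\varepsilon)\ge cn$ indices are good. For good $j$, we have $Q_{jj}\ge c$, and the right side of (5) is at most $(1+\varepsilon)h/(1-h)$.

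Multiply (5) by $1-h$, add $h\|w_j\|^2$, and divide by $\tau^2$. By (1) and (2), every good $j$ satisfies
$$\frac{\|Xf_j\|^2}{\lambda^2}+\frac{\|w_j\|^2}{\tau^2}\le(1+\varepsilon)\frac{\|f_j\|^2}L.\tag{6}$$

**Step 2: scaling.** For good $j$, let $\mu_j>0$ be the largest number such that
$$\mu_j^2\|Xf_j\|^2\le(1-\varepsilon)\lambda^2,\qquad p_j:=\mu_j^2\|w_j\|^2/\tau^2\le1/\varepsilon.$$
It is finite because $Xe_j\ne0$. One of the two constraints is an equality. In either case $\mu_j^2\|Xf_j\|^2/\lambda^2+p_j\ge(1-\varepsilon)(1+p_j)$, so (6) gives
$$\mu_j^2\|f_j\|^2\ge\frac{1-\varepsilon}{1+\varepsilon}(1+p_j)L.$$

By the pigeonhole principle, there are $p\in[0,1/\varepsilon]$ and a set $\mathcal J$ of at least $cn$ good indices on which $p_j\in[p,p+\varepsilon]$. Decrease each $\mu_j$ as needed so that the vectors $g_j=\mu_jf_j$, $j\in\mathcal J$, satisfy
$$\|g_j\|^2=\nu:=\frac{1-\varepsilon}{1+\varepsilon}(1+p)L,\qquad\|Xg_j\|^2\le(1-\varepsilon)\lambda^2,\qquad\|\mu_jw_j\|^2\le(p+\varepsilon)\tau^2.\tag{7}$$
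Let $\Gamma$ be the matrix with columns $g_j=(\mu_j/Q_{jj})Qe_j$. Since $\|Q\|\le1$, $Q_{jj}\ge c$ and $\mu_j^2\le\nu$,
$$\|\Gamma\|^2\le C\nu.\tag{8}$$

**Step 3: the prior.** Let $s=\lfloor k/(1+p+2\varepsilon)\rfloor$, which tends to infinity. Choose $s$ disjoint blocks in $\mathcal J$, each of size $N=\lfloor|\mathcal J|/s\rfloor\ge cn/s\ge c/\eta$. Draw $J_i$ uniformly from block $i$ and draw uniform signs $\chi_i$, all independently. Set
$$\theta=\sum_{i=1}^s\chi_ig_{J_i}.$$

Outside $\{J_1,\dots,J_s\}$, this vector agrees with $w=\sum_i\chi_i\mu_{J_i}w_{J_i}$. Therefore $\theta\in\Theta(\eta,\tau)$ on the event
$$\mathcal E=\{\|w\|^2\le s(p+2\varepsilon)\tau^2\}.$$
By (7), $E\|w\|^2\le s(p+\varepsilon)\tau^2$. Markov's inequality gives $P(\mathcal E)\ge\varepsilon/(p+2\varepsilon)\ge c$.

Also $E\|\theta\|^2=s\nu$, and (8) gives
$$\operatorname{Var}\|\theta\|^2=4\sum_{i<l}E\langle g_{J_i},g_{J_l}\rangle^2\le\frac{2\|\Gamma^\top\Gamma\|_F^2}{N^2}\le\frac{2n\|\Gamma\|^4}{N^2}\le\frac{Cs^2\nu^2}n.\tag{9}$$

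**Step 4: the posterior is diffuse.** For $j$ in block $i$, let $\pi_j=P(J_i=j\mid y)$, and put $\pi_j=0$ outside the blocks. We claim that
$$E\|\pi\|^2=o(s).\tag{10}$$

Fix $i$. Let $\pi'_j$ be the posterior probability of $J_i=j$ when all signs and all other locations are also revealed. By Jensen's inequality, the contribution of block $i$ to (10) is at most $E\sum_j(\pi'_j)^2=E\pi'_{J_i}$.

After subtracting the revealed terms, we observe $N(b_{J_i},I_m)$, where $b_j=\chi_iXg_j$. Let $\Lambda_j$ be the likelihood ratio of $N(b_j,I_m)$ to $N(0,I_m)$, and let $E_0$ denote expectation under the latter law. Put $\Lambda_*=\eta^{-(1-\varepsilon/2)}$. Conditionally on the revealed variables,
$$E\big[\pi'_{J_i}1\{\Lambda_{J_i}\le\Lambda_*\}\big]=\frac1N\sum_jE_0\big[\Lambda_j\pi_j'1\{\Lambda_j\le\Lambda_*\}\big]\le\frac{\Lambda_*}N\le C\eta^{\varepsilon/2}.$$
Given $J_i=j$, the variable $\log\Lambda_j$ has the law of $\|b_j\|^2/2+\|b_j\|Z$. Hence (7) yields
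$$P(\Lambda_{J_i}>\Lambda_*)\le P(Z>\varepsilon\lambda/4)\to0.$$
Both bounds are uniform in $i$, which proves (10).

**Step 5: the loss.** For any estimator $\hat\theta$, put $u=\hat\theta/\|\hat\theta\|$, with $u=0$ if $\hat\theta=0$. Then
$$\|\hat\theta-\theta\|^2\ge\|\theta\|^2-\langle u,\theta\rangle^2.$$
Conditioning on $y$ and using (8) and (10),
$$E|\langle u,\theta\rangle|\le E\sum_j\pi_j|\langle u,g_j\rangle|\le\|\Gamma\|\,E\|\pi\|=o(\sqrt{s\nu}).$$
Together with (9), this shows that $\|\hat\theta-\theta\|^2\ge(1-\varepsilon)s\nu$ with probability tending to one, uniformly over estimators.

The same is true conditionally on $\mathcal E$, because $P(\mathcal E)\ge c$. The conditioned prior is supported on $\Theta(\eta,\tau)$, so
$$n\,r(X;\eta,\tau)\gtrsim(1-\varepsilon)s\nu\gtrsim\frac{(1-\varepsilon)^2}{(1+\varepsilon)(1+2\varepsilon)}\,kL.$$
Let $\varepsilon\downarrow0$. ∎

### S2 Proof of Theorem 3

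We first control the noise above the thresholds. Define
$$Y_\ell=\max_{|F|=\ell}\big\|(|\xi_F|-\rho\lambda_\ell)_+\big\|,\qquad W=\max_{1\le\ell\le K}(Y_\ell-2\rho\sqrt\ell)_+.$$
Every $\xi_j$ has variance at most $\rho^2$, and $E(|Z|-\lambda_\ell)_+^2\le e^{-\lambda_\ell^2/2}=\ell/n$. Thus $EY_\ell\le\rho\sqrt\ell$. As a function of $z$, the variable $Y_\ell$ is $\rho$-Lipschitz. Gaussian concentration gives, for $t\ge0$,
$$P(W>\rho t)\le\sum_{\ell\ge1}e^{-(\sqrt\ell+t)^2/2}\le2e^{-t^2/2},\qquad\text{so}\qquad EW^2\le4\rho^2.\tag{11}$$

The next lemma is deterministic. In particular, the perturbation $u$ may depend on $\xi$.

**Lemma 1.** *Suppose that $\omega\ge10$ and $|S|=s$, where $1\le s\le K/2$. Let $x=\theta+u+\xi$, and let $T$ be the union of $S$ and the $K$ highest ranked indices of $x$. Put*
$$U=\|u_T\|,\qquad V=\|\theta_{S^c}\|,\qquad\bar t=\Big(\sum_{\ell\le s}t_\ell^2\Big)^{1/2},\qquad\kappa=\frac4\omega+2\sqrt{\frac sK}.$$
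*Then*
$$\|\Psi(x)-\theta\|\le\{(\bar t+U)^2+V^2\}^{1/2}+\|\xi_S\|+3\rho\sqrt s+W+\kappa(U+V+W).$$

*Proof.* Write $|x|_{(\ell)}$ for the absolute value of the coordinate of rank $\ell$. Let $q$ be the largest $\ell\le K$ with $|x|_{(\ell)}>t_\ell$, or zero if there is none. Let $F$ consist of the $q$ highest ranked indices, so that $\Psi(x)$ vanishes outside $F$.

Put $\zeta_j=(|\xi_j|-\rho\lambda_q)_+$ on $F$ and $\zeta_j=0$ elsewhere. Then $\|\zeta\|\le2\rho\sqrt q+W$. Also put $\Delta=(|x|_{(K)}-t_K)_+$, and note that $\Delta>0$ implies $q=K$.

Every $j\in F\setminus S$ satisfies $|\theta_j|+|u_j|+\zeta_j\ge\rho\omega+\Delta$. If $q\ge2s$, it follows that
$$\sqrt{q/2}\,(\rho\omega+\Delta)\le V+U+2\rho\sqrt q+W.$$
Since $\omega\ge10$, this gives $\sqrt q(\rho\omega+\Delta)\le2(U+V+W)$. In all cases, therefore,
$$\rho\sqrt q\le\rho\sqrt{2s}+\frac{2(U+V+W)}\omega,\qquad\Delta\le\frac{2(U+V+W)}{\sqrt K}.\tag{12}$$

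We now bound each coordinate of the error. If $j\in S$ has rank $\ell$, then
$$|\Psi(x)_j-\theta_j|\le\big(t_{\ell\wedge K}+|u_j|\big)+\big(|\xi_j|+\Delta\big).\tag{13}$$
For $\ell>K$, this uses $|x_j|\le t_K+\Delta$.

For the other coordinates, note that soft-thresholding $\theta_j+d$ at level $t$ gives an error of at most $\max\{|\theta_j|,(|d|-t)_+\}$. Indeed, the error is $|\theta_j|$ if the output is zero. If $\theta_j+d>t$, the signed error is $d-t>-\theta_j$, and the remaining case is symmetric. The thresholds used on $F$ are at least $\rho\lambda_q$, so
$$|\Psi(x)_j-\theta_j|\le\max\{|\theta_j|,|u_j|\}+\zeta_j,\qquad j\in T\setminus S.\tag{14}$$
Outside $T$, the error is $|\theta_j|$.

The first terms in (13) and (14), together with the errors outside $T$, form a vector of squared norm at most
$$(\bar t+\|u_S\|)^2+\|u_{T\setminus S}\|^2+V^2\le(\bar t+U)^2+V^2.$$
The remaining terms have norm at most $\|\xi_S\|+\sqrt s\,\Delta+\|\zeta\|$. Now apply (12). ∎

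**The iteration.** Write $B=B_a$ and $\delta=\delta_K(a)$. Fix $1\le s\le k$, let $S$ index the $s$ largest coordinates of $\theta$ in absolute value, and put $v=\theta-\theta_S$. Then $V=\|v\|=\sigma_s(\theta)$. Define
$$U_0=\max_{|T|\le3K}\|\{(M-I)v\}_T\|.$$

The input to $\Psi$ at step $i$ is $\theta+u+\xi$, where $u=(M-I)v+(M-I)(\theta_S-\theta^i)$. The set $T$ of Lemma 1 and the support of $\theta_S-\theta^i$ together contain at most $3K$ indices. Hence
$$U\le U_0+\delta(\|\theta^i-\theta\|+V).$$
For large $n$ we have $\omega\ge10$, $\kappa\le1$ and $\delta<1/2$. Lemma 1 then gives $\|\theta^{i+1}-\theta\|\le R+2\delta\|\theta^i-\theta\|$, where
$$R=\{(\bar t+U_0)^2+V^2\}^{1/2}+\kappa(U_0+V)+2\delta V+\|\xi_S\|+3\rho\sqrt s+2W.$$
The iterates are therefore bounded, and every limit point is within $R/(1-2\delta)$ of $\theta$.

Since $\sum_{\ell\le s}\lambda_\ell^2\le s(\lambda_s^2+2)$ and $\lambda_s\ge\omega^2\to\infty$, we have $\bar t\le\{1+o(1)\}\rho\sqrt s\lambda_s$. By (11), the last three terms of $R$ have $L^2$-norm $O(\rho\sqrt s)$. Also $\kappa\to0$. Minkowski's inequality yields, uniformly in $\theta$ and $s\le k$,
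$$E\|\hat\theta_a-\theta\|^2\le\{1+o(1)\}\big\{(\rho\sqrt s\lambda_s+U_0)^2+V^2\big\}.\tag{15}$$

**The constants.** We have $U_0\le bV$, where $b^2=\max_{|T|\le3K}\|\{(M-I)^2\}_{TT}\|$. Put $h_2=n^{-1}\operatorname{tr}H^2$. The identities $a\Sigma=B^2(H-H^2)$ and $(M-I)^2=B^2H^2-2BH+I$, with $Bh=1$, give
$$a\rho^2\le B-B^2h_2+2B\delta,\qquad b^2\le B^2h_2-1+(B+2)\delta.$$
The terms in $h_2$ cancel on adding, so
$$a\rho^2+b^2\le B-1+5B\delta=\{1+o(1)\}(B-1).$$
Here we used that $B/(B-1)=1/(1-h)$ is bounded. By Cauchy–Schwarz,
$$(\rho\sqrt s\lambda_s+bV)^2\le(a\rho^2+b^2)\Big(\frac{s\lambda_s^2}a+V^2\Big)\le\{1+o(1)\}\{A_as\lambda_s^2+(B-1)V^2\}.$$
Substituting in (15) proves (3). ∎

### S3 Proof of Theorem 2

Take $a=a_*$ and $k=n\eta$. Suppose that $\theta\in\Theta(\eta,\tau)$ has $s_0$ coordinates exceeding $\tau$ in absolute value, and put $s=s_0\vee1\le k$. Then
$$\sigma_s(\theta)^2\le\tau^2(k-s_0),\qquad 2s\log(n/s)=s\lambda^2+2s\log(k/s)\le(s_0+1)\lambda^2+k.\tag{16}$$
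Since $A_a\lambda^2=B_a\tau^2=L$, the minimum in (3) is at most $L(k+1+k/\lambda^2)\sim kL$. Theorem 1 supplies the matching lower bound. ∎

### S4 Proof of Proposition 1

Put $\varrho=\operatorname{tr}H/\|H\|\le n$, which does not depend on $O$. Every eigenvalue $d$ of $G$ satisfies $d/(d+a)\ge d/(\|G\|+a)$. Therefore $\varrho\ge\operatorname{tr}G/\|G\|$, which is the second assertion.

For a positive semidefinite matrix $D$ and a standard Gaussian vector $g$, Lemma 1 of Laurent and Massart (2000) gives
$$P\big(|g^\top Dg-\operatorname{tr}D|>2\|D\|_F\sqrt t+2\|D\|t\big)\le2e^{-t}.$$
For $D\in\{H,H^2\}$, we have $\operatorname{tr}D\le nh$, $\|D\|\le nh/\varrho$ and $\|D\|_F\le nh/\sqrt\varrho$.

If $u$ is a fixed unit vector, then $Ou$ has the law of $g/\|g\|$. Apply the inequality to the fixed matrix $ODO^\top$ and to $I_n$. For $t=o(\varrho)$, with probability at least $1-4e^{-t}$,
$$|u^\top Du-n^{-1}\operatorname{tr}D|\le Ch\sqrt{t/\varrho}.$$

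On each support of size $3K$, choose a $1/4$-net of the unit sphere with at most $9^{3K}$ points. The norm of a symmetric matrix is at most twice the maximum absolute value of its quadratic form on such a net. A union bound with $t=C'K\log(en/K)$, for a large constant $C'$, finishes the proof. ∎

### S5 Proofs for Section 5

**Proof of Corollary 1.** If $X\in\mathcal X$, then $G$ has at most $m$ nonzero eigenvalues, and their sum is at most $n$. By concavity of $d\mapsto d/(d+a)$,
$$h(a)\le\frac1{\gamma+a},$$
with equality for tight frames. Substitute $h=\tau^2/L$ and $a=(1-h)\lambda^2/\tau^2$. This gives $L>\gamma\tau^2$ and
$$(L-\lambda^2)(L-\gamma\tau^2)\ge(\gamma-1)\lambda^2\tau^2.\tag{17}$$
The number $\gamma\tau^2$ lies between the two roots of the corresponding equation, and the larger root is $L_*$. Thus $L\ge L_*$, with equality for tight frames. Applying Theorem 1 to a sequence of nearly optimal designs gives the lower bound.

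A tight frame has $\|X\|_F^2/\|X\|^2=m$. Under (B), we can choose $K$ with $n\eta=o(K)$ and $K\log(en/K)=o(m)$. Proposition 1 and Theorem 2 give the upper bound. Finally, if $\tau=1$, then $\lambda^2/(\lambda^2+\gamma)^2\le\lambda^{-2}\to0$, so $L_*\sim\lambda^2+\gamma$. ∎

**Proof of Corollary 2.** For a tight frame, $B_a=\gamma+a$ and $A_a=1+(\gamma-1)/a$. Since $k=o(n)$, Proposition 1 supplies tight frames that satisfy the assumptions of Theorem 3. Taking $a=B-\gamma_0$ proves sufficiency.

Conversely, suppose that (3) holds with constants $A,B$. Take $\eta=k/n$ and $\tau^2=A\lambda^2/B$. By (16), the minimax risk is at most $\{1+o(1)\}A\eta\lambda^2$. Corollary 1 and (17) imply that $A$ is at least the larger root of
$$(x-1)(x-\gamma_0A/B)=(\gamma_0-1)A/B.$$
This root exceeds both $1$ and $\gamma_0A/B$. Hence $A>1$, $B>\gamma_0$ and $(A-1)(B-\gamma_0)\ge\gamma_0-1$. ∎

**Proof of Corollary 3.** With probability tending to one, the eigenvalues $x_1,\dots,x_m$ of $XX^\top/\gamma$ satisfy $|\sqrt{x_i}-1|\le\sqrt{m/n}+o(1)$ (Davidson and Szarek, 2001). They therefore lie in a fixed compact interval in $(0,\infty)$, and $\|X\|_F^2/\|X\|^2\ge cm$. The law of $X$ is invariant under right rotations. Proposition 1, applied conditionally on the singular values, and Theorem 2 give $r/(\eta L)\to1$ in probability.

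It remains to evaluate $L$. Along any subsequence on which $m/n$ converges, the empirical law of the $x_i$ converges weakly in probability to the Marchenko–Pastur law with the limiting ratio (Bai and Silverstein, 2010). When that ratio is zero, the limit is the point mass at one.

The functions $x\mapsto x(1+\alpha)/(x+\alpha)$, for $\alpha>0$, are uniformly Lipschitz and uniformly bounded away from zero and infinity on our interval. Hence $h(a)/h_0(a)\to1$ in probability, uniformly in $a>0$, where
$$h_0(a)=\frac1\gamma\int\frac x{x+a/\gamma}\,d\mathrm{MP}_{1/\gamma}(x).$$

The transform $\psi=\int(x+\alpha)^{-1}d\mathrm{MP}_{1/\gamma}(x)$ satisfies the Marchenko–Pastur equation $1-\alpha\psi=\psi/(1+\psi/\gamma)$. At $\alpha=a/\gamma$, this becomes
$$\frac{ah_0}{1-h_0}+\gamma h_0=1.$$
Both terms are nonnegative. Replacing $h_0$ by $h$ changes each by a factor $1+o_P(1)$, because $h_0\le m/n$ is bounded away from one. At $a=a_*$ the resulting terms are $\lambda^2/L$ and $\gamma\tau^2/L$. Thus $(\lambda^2+\gamma\tau^2)/L\to1$ in probability. ∎

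**Proof of Proposition 2.** Estimate $D\theta$ using $\hat\theta_a$ for the design $X$, and multiply the result by $D$. Conditionally on $D$, inequality (15) holds with $v$ replaced by $Dv$.

Here $M=\Sigma=G$, so $\rho^2\le1+\delta$ and $U_0\le\sqrt{1+\delta}\,\|XDv\|+V$. Averaging over the signs,
$$E\|XDv\|^2=\sum_jG_{jj}v_j^2\le(1+\delta)V^2.$$
Choose $s$ as in (16), with $\tau=1$ and $k=n\eta$. Then $V^2\le k$, $EU_0^2=O(k)$ and $s\lambda_s^2\le\{1+o(1)\}k\lambda^2$. The average of the right side of (15) is therefore at most $\{1+o(1)\}k\lambda^2$. ∎
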